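# Braids and the Mixing Time of Geometric MCMC for Groundwater Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** When data are few and accurate, the posterior of a Bayesian inverse problem concentrates near a curved set of parameters that fit them. Geometric Markov chain Monte Carlo (MCMC) methods are designed to move along this set, so their success depends on its global shape. We determine its connected components for two-dimensional groundwater flow between two sides of a rectangle, observed at $m\ge2$ points. For every placement of the sensors and every vector $y\in(0,1)^m$ of distinct readings, there are infinitely many components, in bijection with the pure braid group on $m$ strands. As the noise level $\sigma$ tends to zero, the full manifold Langevin dynamics mix from a warm start in time $\exp\{((\max_k y_k-\min_k y_k)^2/4+o(1))/\sigma^2\}$, for almost every $y$. The exponent is the same for the Fisher metric and for the prior metric. Related lower bounds hold for Hamiltonian dynamics and for small-step Metropolis algorithms. In a long aquifer with data drawn from the model, even the heaviest component typically carries a posterior mass that is exponentially small in $m$. For the crossed boundary conditions used by Beskos, Girolami, Lan, Farrell and Stuart, the braids can be undone and the exponent is zero.

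## 1. Introduction

The groundwater flow problem asks for the log-permeability $u$ of an aquifer $\mathcal D=(0,L)\times(0,1)$, given readings of the hydraulic head $p=p_u$, which solves
$$-\nabla\cdot(e^{u}\nabla p)=0\quad\text{in }\mathcal D. \tag{1.1}$$
Unless stated otherwise, the boundary conditions are
$$p|_{x_1=0}=0,\qquad p|_{x_1=L}=1,\qquad \partial_2p|_{x_2=0,1}=0. \tag{1.2}$$
We call this the *flow cell*. It is a standard benchmark for function-space MCMC [1]. The head is read at $m\ge2$ distinct sensors $z=(z_1,\dots,z_m)$ in $\mathcal D$, so that
$$y=\mathcal G(u)+\sigma\eta,\qquad \mathcal G_k(u)=p_u(z_k),\qquad \eta\sim\mathcal N(0,I_m).$$
With a Gaussian prior $\mu_0$, the posterior is
$$\frac{d\mu_\sigma}{d\mu_0}(u)=\frac1{Z_\sigma}e^{-\Phi(u)/\sigma^2},\qquad \Phi(u)=\tfrac12|\mathcal G(u)-y|^2 .$$
As $\sigma\to0$ it concentrates near $\mathcal M_y=\mathcal G^{-1}(y)$.

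Samplers such as preconditioned Crank–Nicolson (pCN) can mix at a rate independent of the mesh [2], but they slow down as the data become more accurate. Beskos, Girolami, Lan, Farrell and Stuart [3] addressed this by bringing the position-dependent metrics of [4] to function space. Their algorithms omit the Christoffel terms, and they proposed the full Riemannian dynamics as the next step. Later work has treated posteriors that concentrate at a point or along a linear subspace [5, 6], and has produced a Hamiltonian sampler whose observed efficiency on curved ridges does not depend on $\sigma$ [7]. This raises the question whether perfect use of local geometry is enough to sample a PDE posterior at small noise.

We answer it for (1.1) in four steps. First, the components of $\mathcal M_y$ are indexed by the pure braid group, and the misfit barrier that must be crossed to connect them is exactly
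$$H(y)=\tfrac14\big(\max_k y_k-\min_k y_k\big)^2$$
(Theorem 3.4). Second, local samplers are trapped by these components (Theorem 4.3), and the mixing time of the full manifold Langevin dynamics is $e^{(H(y)+o(1))/\sigma^2}$ for every metric in a wide class (Theorem 4.5). Third, the barrier vanishes for the boundary conditions of the groundwater experiment in [3] (Theorem 5.1). Two apparently interchangeable benchmarks thus behave very differently. Fourth, in a long aquifer with well-specified data, no component carries an appreciable share of the posterior (Theorem 5.2).

The closest lower bounds we know are those of Bandeira, Maillard, Nickl and Wang [8], who construct regression maps for which local MCMC fails from a cold start. Multimodal PDE posteriors have been produced from a symmetry of the experiment [9]. Polynomial-time guarantees for Darcy flow, such as [10], concern a growing number of observations and a start near the truth. Here the forward map is given, the sensors are arbitrary and the start is warm. The mechanism resembles the freezing of topological charge in lattice gauge theory, which can also be removed by changing the boundary conditions [11]. The proofs use the univalence of planar flow maps [12], the realization of gradient fields by conductivities [13] and isotropic homogenization [14]. The relation between barriers and relaxation times is classical on compact manifolds [15]. To our knowledge, the link between braids and posterior modes is new.

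Section 2 describes the samplers. Section 3 determines the topology, and Section 4 deduces the mixing times. Section 5 treats the crossed boundary conditions and the long aquifer. Section 6 discusses what remains open. Two proofs are deferred to the Appendix.

## 2. Geometric MCMC on Function Spaces

Fix $\alpha\in(0,1)$. Let $\mathbb X$ be the closure of $C^\infty(\overline{\mathcal D})$ in $C^\alpha(\overline{\mathcal D})$, with norm $\|\cdot\|$.

**Assumption 2.1.** *The prior $\mu_0=\mathcal N(0,\mathcal C)$ is a centred Gaussian measure with support $\mathbb X$.*

This holds for Matérn priors when $\alpha$ is small enough. We write $\mathbb H$ for the Cameron–Martin space and $|Df|_{\mathcal C}^2=\langle Df,\mathcal C Df\rangle$. Standard facts on Gaussian measures are taken from [16]. We let $\mathbb Y_0$ be the set of $y\in(0,1)^m$ with distinct entries, and we take $\sigma\le1$.

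Under (1.2), reflection across the sides of $\mathcal D$ turns boundary estimates into interior ones. In particular, $u\mapsto p_u$ is real analytic from $\mathbb X$ to $C^1(\overline{\mathcal D})$. If a measurable function $J$ is analytic along the lines parallel to some $h\in\mathbb H$, then
$$\mu_0\{u: J(u)=0,\ J(u+h)\neq0\}=0, \tag{2.1}$$
because this set meets each such line in a countable set. Hence a non-zero analytic function on $\mathbb X$ is almost surely non-zero.

The algorithms of [3] use the preconditioner and drift
$$K(u)^{-1}=\mathcal C^{-1}+\sigma^{-2}\mathsf J^*\mathsf J,\qquad g(u)=\sigma^{-2}K(u)\{\mathsf J^*\mathsf Ju-D\Phi(u)\},\qquad \mathsf J=D\mathcal G(u)\,T. \tag{2.2}$$
Here $T=0$ for $\infty$-MALA and $\infty$-HMC, and $T=I$ for $\infty$-mMALA and $\infty$-mHMC. For the split methods, $T$ is a fixed Karhunen–Loève truncation. A proposal draws $v\sim\mathcal N(0,K(u))$ and alternates kicks $v\mapsto v+\frac\varepsilon2g(u)$ with rotations of $(u,v)$ through an angle $O(\varepsilon)$. The pCN method has $K=\mathcal C$ and no kicks.

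We also allow much more general metrics.

**Assumption 2.2.** *The preconditioners $K_\sigma(u)$ are measurable in $u$ and satisfy*
$$k_\sigma^{-1}c(u)\,\mathcal C\preceq K_\sigma(u)\preceq k_\sigma\,\mathcal C,$$
*where $c$ is positive and continuous, $k_\sigma\ge1$, and $\sigma^2\log k_\sigma\to0$.*

All the choices in (2.2) satisfy this with $k_\sigma=\sigma^{-2}$. Some upper bound is needed, since multiplying $K_\sigma$ by a constant rescales time.

The *full manifold Langevin dynamics* are given by the $\mu_\sigma$-symmetric Markov semigroup $\mathsf T_t$ whose Dirichlet form is the closure of
$$\mathcal E(f)=\tfrac12\int\langle Df,K_\sigma Df\rangle\,d\mu_\sigma$$
on bounded $C^1$ functions of finite energy. The form is closable because it is locally comparable to the Ornstein–Uhlenbeck form of the prior. In finite dimensions this is the position-dependent Langevin diffusion with all correction terms included [17].

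The *mixing time* $t_\sigma(M)$ is the first time at which every initial law bounded by $M\mu_\sigma$ has come within $1/4$ of $\mu_\sigma$ in total variation. The *barrier* is
$$H(y)=\inf\{E>0:\ \mathcal M_y\text{ lies in one connected component of }\{\Phi<E\}\}.$$

## 3. Topology of the Posterior

For a rectangle $\mathcal R$, let $\mathrm{Conf}(\mathcal R)$ be the space of ordered $m$-tuples of distinct points of $\mathcal R$. Its fundamental group is the pure braid group $PB_m$. If the base points lie on a horizontal line, $PB_m$ is generated by the loops $a_{ij}$ in which points $i$ and $j$ leave the line upwards, approach, circle each other once and return [18].

### 3.1. The Flow Map

Let $R=(\int e^u|\nabla p|^2)^{-1}$ be the resistance of the cell. The stream function $q=q_u$ is defined by
$$(\partial_2q,-\partial_1q)=R\,e^u\nabla p,\qquad q|_{x_2=0}=0 .$$
It solves $\nabla\cdot(e^{-u}\nabla q)=0$, equals $1$ on the top side, and has no flux through the vertical sides. Put $F_u=(p_u,q_u)$ and $Q=(0,1)^2$. The next lemma is a version of a known univalence result [12].

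**Lemma 3.1.** *The map $F_u$ is a homeomorphism from $\mathcal D$ onto $Q$. Both $F_u(x)$ and $F_u^{-1}(w)$ are jointly continuous in their two arguments.*

*Proof.* The map $Rp+iq$ is quasiregular and non-constant. By the Stoïlow factorization [19], it is open and discrete, with positive local degree everywhere. By the maximum principle $F_u(\overline{\mathcal D})\subset\overline Q$, so openness gives $F_u(\mathcal D)\subset Q$. Each side of $\mathcal D$ is mapped into the corresponding side of $Q$. The degree at each point of $Q$ is therefore one, and that point has exactly one preimage. Continuity of $F$ follows from Schauder estimates, and that of its inverse from compactness of $\overline{\mathcal D}$. ∎

The vector $F_u(z_j)-F_u(z_i)$ thus never vanishes. Since $\mathbb X$ is simply connected, it has a continuous argument $\Theta_{ij}:\mathbb X\to\mathbb R$. We define the *winding number*
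$$W_{ij}(u)=\text{the integer nearest to }\Theta_{ij}(u)/\pi. \tag{3.1}$$
It is defined and locally constant on $\{\mathcal G_i\ne\mathcal G_j\}$. Along a continuous path, it can change only when the two predicted readings coincide.

Part (i) of the next lemma is the method of characteristics used in [13].

**Lemma 3.2.** *(i) Let $\varphi=(\varphi^1,\varphi^2)$ be a compactly supported diffeomorphism of $\mathcal D$. There is a smooth $u$ with $p_u=\varphi^1/L$. There is also a smooth $u$ with $q_u=\varphi^2$, which vanishes on every vertical cross-section that misses the support of $\varphi$. Both depend continuously on $\varphi$ and vanish for $\varphi=\mathrm{id}$.*

*(ii) If $\chi$ is an increasing diffeomorphism of $[0,1]$, then $u-\log\chi'(p_u)$ has head $\chi(p_u)$ and stream function $q_u$.*

*(iii) $D\mathcal G(u)$ is onto whenever $\mathcal G(u)\in\mathbb Y_0$.*

*Proof.* (i) The function $f=\varphi^1/L$ has no critical points and equals $x_1/L$ near $\partial\mathcal D$. Its gradient lines therefore foliate $\overline{\mathcal D}$ and run from the left side to the right. Integrate $\nabla u\cdot\nabla f=-\Delta f$ along them, starting from $u=0$. For the second claim, integrate $\nabla u\cdot\nabla\varphi^2=\Delta\varphi^2$ from the bottom side.

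(ii) The flux $e^u\nabla p$ is unchanged.

(iii) Take $\chi=\mathrm{id}+t\psi$ with $\psi\in C_c^\infty(0,1)$. Then $D\mathcal G_k(u)[-\psi'(p_u)]=\psi(\mathcal G_k(u))$, and these $m$ values can be prescribed freely. ∎

### 3.2. Moving the Sensors

To connect two permeabilities, it is convenient to let the sensors move and to let the medium become anisotropic. Let $\mathcal A_\Lambda$ be the set of measurable symmetric matrix fields with $\Lambda^{-1}\le A\le\Lambda$. Write $p_A$ for the corresponding head, and $\mathcal G[A]=p_A(z)$. We give $\mathcal A_\Lambda$ the homogenization (H-convergence) topology and use the following facts, for which see [20, Ch. 1] and, for (d), [14].

(a) It is compact and metrizable, and $L^1$ convergence implies convergence in it.

(b) It is local: two convergent sequences that agree on an open set have limits that agree there.

(c) The map $A\mapsto p_A$ is weakly continuous into $H^1$. By De Giorgi's estimate, it is continuous into $C(\overline{\mathcal D})$.

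(d) Each $A\in\mathcal A_\Lambda$ is a limit of scalar fields in $\mathcal A_{\Lambda'}$, where $\Lambda'\ge\Lambda$ depends only on $\Lambda$.

Let $B\subset\mathbb R^m$ be open. A path $(A_t,w_t)$ in $\mathcal A_\Lambda\times\mathrm{Conf}(\overline{\mathcal D})$ is *$B$-admissible* if $A_t$ is continuous in $L^1$, $w_t$ is continuous, and $p_{A_t}(w_t)\in B$ for all $t$.

**Lemma 3.3.** *Suppose that a $B$-admissible path joins $(e^{u_0},z)$ to $(e^{u_1},z)$, and that the loop $w_t$ is null-homotopic. Then $u_0$ and $u_1$ are joined by a path in $\mathcal G^{-1}(B)\subset\mathbb X$.*

*Proof.* We first fix the sensors. Contracting slightly towards the centre of $\mathcal D$ at intermediate times, and then smoothing, we may assume that $w$ is a smooth null-homotopic loop in $\mathrm{Conf}(\mathcal D)$. Let $w(t,s)$ be a smooth based homotopy from the constant loop to $w$. Let $\beta$ be a bump function of small support with $\beta(0)=1$. Integrating the vector field $\sum_k\beta(\cdot-w_k(t,s))\,\partial_sw_k(t,s)$ over $s\in[0,1]$ gives compactly supported diffeomorphisms $\varphi_t$ with $\varphi_t(z)=w_t$ and $\varphi_0=\varphi_1=\mathrm{id}$. The field
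$$\tilde A_t=\det(D\varphi_t)\,D\varphi_t^{-1}\,(A_t\circ\varphi_t)\,D\varphi_t^{-\mathsf T}$$
has head $p_{A_t}\circ\varphi_t$. So $\tilde A_t$ joins $e^{u_0}$ to $e^{u_1}$, and $\mathcal G[\tilde A_t]\in B$. We enlarge $\Lambda$ to accommodate this path.

Next we restore isotropy. Let $A|_sA'$ equal $A'$ on $\{x_1<s\}$ and $A$ elsewhere. By (a) and (b), the map $(s,A,A')\mapsto A|_sA'$ is continuous: every subsequential limit is identified on both sides of the line $x_1=s$. Hence $\mathcal G[A|_sA']$ is uniformly continuous on $[0,L]\times\mathcal A_{\Lambda'}^2$, and it equals $\mathcal G[A]$ when $A'=A$. Take a fine partition $(t_j)$ of $[0,1]$. By (d), choose scalar fields $a_j$ close to $\tilde A_{t_j}$, with equality at the two ends. The sweeps $s\mapsto a_j|_sa_{j+1}$ then form a path $e^{v_t}$ with $\mathcal G[e^{v_t}]\in B$. Here $v_t$ is uniformly bounded and continuous in $L^1$.

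Finally, let $S_\delta$ be a cut-off near $\partial\mathcal D$ followed by mollification. It maps $L^1$ continuously into $\mathbb X$, has range in $C_c^\infty(\mathcal D)$, and does not increase the supremum norm. Also $S_\delta v_t\to v_t$ in $L^1$, uniformly in $t$. Join $u_0$ linearly to $S_\delta u_0$, follow $S_\delta v_t$, and return linearly to $u_1$. By (a) and (c), this path lies in $\mathcal G^{-1}(B)$ for small $\delta$. ∎

### 3.3. Components and Barrier

**Theorem 3.4.** *For every $y\in\mathbb Y_0$, the set $\mathcal M_y$ is a submanifold of $\mathbb X$ of codimension $m$, and its connected components are in bijection with $PB_m$. Each $W_{ij}$ takes infinitely many values on $\mathcal M_y$, and*
$$H(y)=\tfrac14\big(\max_ky_k-\min_ky_k\big)^2 .$$

*Proof.* The first claim follows from Lemma 3.2(iii). Define
$$\Psi(u)=(F_u(z_1),\dots,F_u(z_m))\in\mathrm{Conf}(Q),$$
and lift $\Psi$ to a continuous map $\tilde\Psi$ into the universal cover. For $B\subset\mathbb R^m$, let $C_B$ be the set of configurations whose vector of first coordinates lies in $B$. Let $\tilde C_B$ be its preimage in the cover. If $B$ is a small open cube about $y$, then $C_B=B\times(0,1)^m$ is convex. In that case $\tilde C_B$ is a disjoint union of open *sheets*, which $PB_m$ permutes freely and transitively.

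*Step 1. For any open $B$, points $u_0,u_1$ are joined in $\mathcal G^{-1}(B)$ if and only if $\tilde\Psi(u_0),\tilde\Psi(u_1)$ are joined in $\tilde C_B$.*

One direction is continuity. For the other, put $u_t=(1-t)u_0+tu_1$. Project the given path to a path $\gamma_t$ in $C_B$. It is homotopic to $\Psi(u_t)$ with fixed endpoints. Applying $F_{u_t}^{-1}$ to the homotopy shows that $w_t=F_{u_t}^{-1}(\gamma_t)$ is a null-homotopic loop at $z$. The path $(e^{u_t},w_t)$ is $B$-admissible, so Lemma 3.3 applies.

*Step 2. $\tilde\Psi(\mathcal M_y)$ meets every sheet.*

Take a smooth path $\gamma_t$ from $\Psi(0)$ to $C_{\{y\}}$ whose lift from $\tilde\Psi(0)$ ends in the given sheet. Choose a compactly supported isotopy $\varphi_t$ with $\varphi_0=\mathrm{id}$ and $F_0(\varphi_t(z))=\gamma_t$. Lemma 3.2(i) gives a path $u_t$, starting at $0$, such that $F_{u_t}$ and $F_0\circ\varphi_t$ have the same first coordinate. In particular $u_1\in\mathcal M_y$.

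On each level arc of this first coordinate, both second coordinates increase strictly from the bottom side to the top. Every convex combination of the two maps is therefore injective. This gives a homotopy from $\Psi(u_t)$ to $\gamma_t$ that fixes the initial point and keeps the endpoint in $C_{\{y\}}$. So $\tilde\Psi(u_1)$ lies in the given sheet.

*Step 3. Components.*

Choose $\psi_k\in C_c^\infty(0,1)$ equal to $1$ near $y_k$ and to $0$ near the other entries of $y$. Put $\chi_u=\mathrm{id}+\sum_k(y_k-\mathcal G_k(u))\psi_k$. If the cube $B$ is small enough, Lemma 3.2(ii) shows that $u\mapsto u-\log\chi_u'(p_u)$ retracts $\mathcal G^{-1}(B)$ onto $\mathcal M_y$. By Step 1, two points of $\mathcal M_y$ are joined in $\mathcal M_y$ exactly when they belong to the same sheet. Step 2 completes the bijection. The generator $a_{ij}$ shifts $\Theta_{ij}$ by $\pm2\pi$, so $W_{ij}$ takes infinitely many values.

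*Step 4. Barrier.*

A path between points with different $W_{ij}$ meets $\{\mathcal G_i=\mathcal G_j\}$, where $\Phi\ge(y_i-y_j)^2/4$. This gives the lower bound on $H(y)$.

Conversely, let $E>\max_{i,j}(y_i-y_j)^2/4$ and $B=\{y':\frac12|y'-y|^2<E\}$. Start from the points $(y_k,\frac14)$. Raise points $i$ and $j$ to height $\frac34$, and move them horizontally until both are near the abscissa $(y_i+y_j)/2$. Let them circle each other there and return. This represents $a_{ij}$ inside $C_B$. All the sheets over $y$ are therefore joined in $\tilde C_B$, and Step 1 gives $H(y)\le E$. ∎

**Remark 3.5.** The obstruction survives truncation of the prior. By density and the implicit function theorem, any given component meets the span of the first $N$ Karhunen–Loève modes once $N$ is large.

## 4. Mixing Times

### 4.1. Trapping of Local Samplers

We need a bound on the forward map and a bound on prior mass.

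**Lemma 4.1.** *For all $u,h\in\mathbb X$, we have $|D\mathcal G(u)h|\le C(1+\|u\|)^{1/2}\|h\|_\infty$.*

*Proof.* See Appendix A. ∎

**Lemma 4.2.** *Let $y\in\mathbb Y_0$, and let $O\subset\mathbb X$ be an open set that meets $\mathcal M_y$. Near $y$, the image of $\mu_0|_O$ under $\mathcal G$ dominates a positive multiple of Lebesgue measure. In particular $\int_Oe^{-\Phi/\sigma^2}d\mu_0\ge c\sigma^m$, locally uniformly in $y$.*

*Proof.* Take $u_0\in O\cap\mathcal M_y$. Since $\mathcal C\mathbb X^*$ is dense in $\mathbb X$, it has an $m$-dimensional subspace on which $D\mathcal G(u_0)$ is invertible. The $\mathbb H$-orthogonal projection onto this subspace extends continuously to $\mathbb X$. It splits $u$ into independent parts $v$ and $u^\perp$. The map $(v,u^\perp)\mapsto(\mathcal G(u),u^\perp)$ is a diffeomorphism near $u_0$. Change variables in $v$ and integrate over $u^\perp$. ∎

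**Theorem 4.3.** *Let $y\in\mathbb Y_0$ and $i\ne j$, and write $W=W_{ij}$. Let $E<(y_i-y_j)^2/4$. The following bounds hold for all small $\sigma$, locally uniformly in $y$.*

*(i) For the stationary manifold Langevin dynamics under Assumption 2.2,*
$$\mathbb P\{W(u_t)\ne W(u_0)\}\le(1+t)\,e^{-E/\sigma^2}.$$

*(ii) Let $(u_s)$ have continuous, piecewise $C^1$ paths, with $u_s\sim\mu_\sigma$ for all $s$. Suppose that $(\mathbb E\|\dot u_s\|^r)^{1/r}\le C_rk_\sigma$ for all $s$ and all $r\geq1$, with $k_\sigma$ as in Assumption 2.2. Then $W$ is constant on $[0,t]$ except with probability at most $(1+t)e^{-E/\sigma^2}$.*

*(iii) If $u_0$ and $u_1$ both have law $\mu_\sigma$, then for all $\delta>0$,*
$$\mathbb P\{W(u_1)\ne W(u_0)\}\le\mathbb P\{\|u_1-u_0\|_\infty>\delta\}+C\sigma^{-m}\big(e^{-c/\sigma^2}+e^{-c/\delta^4}\big).$$

*Proof.* Put $\Delta=|y_i-y_j|$. For $0<\tau<\Delta$, let $N=\{|\mathcal G_i-\mathcal G_j|\le\tau\}$. On $N$ we have $\Phi\ge(\Delta-\tau)^2/4$, and Lemma 4.2 gives $Z_\sigma\ge c\sigma^m$. Hence, for every $r\ge0$,
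$$\int_N(1+\|u\|)^r\,d\mu_\sigma\le C_r\,\sigma^{-m}e^{-(\Delta-\tau)^2/4\sigma^2}. \tag{4.1}$$
Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ outside $(-\tau,\tau)$. Put $f=\chi(\mathcal G_i-\mathcal G_j)$.

(i) The functions $f_w=f\,1_{\{W=w\}}$ are $C^1$, and $\sum_w\mathcal E(f_w)=\mathcal E(f)$. By the spectral theorem, $\mathbb E(f_w(u_t)-f_w(u_0))^2\le2t\,\mathcal E(f_w)$. If $u_0,u_t\notin N$ have different winding numbers, these squared differences sum to $2$. The probability in question is thus at most $2\mu_\sigma(N)+t\,\mathcal E(f)$. Lemma 4.1 gives $\mathcal E(f)\le Ck_\sigma\int_N(1+\|u\|)\,d\mu_\sigma$. Now use (4.1) with $\tau$ small.

(ii) If $u_0\notin N$ and $W$ does not stay constant, then $f(u_s)$ falls from $1$ to $0$. The probability is therefore at most
$$\mu_\sigma(N)+C\int_0^t\mathbb E\big[1_N(u_s)(1+\|u_s\|)^{1/2}\|\dot u_s\|\big]\,ds .$$
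Apply Hölder's inequality with a large exponent on $\|\dot u_s\|$, and then (4.1) with $\tau$ small.

(iii) Take $\tau=\Delta/2$. Suppose that $u_0\notin N$, that $\|u_1-u_0\|_\infty\le\delta$, and that $1+\|u_0\|$ and $1+\|u_1\|$ are at most $c'\delta^{-2}$. For small $c'$, Lemma 4.1 shows that $\mathcal G_i-\mathcal G_j$ has no zero on the segment $[u_0,u_1]$. So $W$ is unchanged. The exceptional events are bounded by (4.1), and by Fernique's theorem together with $\mu_\sigma\le C\sigma^{-m}\mu_0$. ∎

Part (ii) does not require reversibility. It covers exact Riemannian Hamiltonian dynamics with velocity $\mathcal N(0,K_\sigma(u))$ and arbitrary independent refreshment times, whenever they are well-defined.

Part (iii) covers the algorithms of [3] with step size $\varepsilon=O(\sigma)$. In the experiments of [7], this is the scaling that ordinary and position-dependent samplers both need to keep a non-vanishing acceptance rate.

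**Corollary 4.4.** *Run any of the Metropolis algorithms of Section 2 in stationarity, with $\varepsilon=O(\sigma)$ and a bounded number of leapfrog steps. There is $b>0$ such that, for small $\sigma$, each iteration changes $W_{ij}$ with probability at most $\exp(-\sigma^{-b})$.*

*Proof.* The operator $\sigma^{-2}K\mathsf J^*=\mathcal C\mathsf J^*(\mathsf J\mathcal C\mathsf J^*+\sigma^2)^{-1}$ has norm at most $1/(2\sigma)$ from $\mathbb R^m$ to $\mathbb H$. Put
$$\mathsf N=1+\|u\|+\|v\|+|\mathcal G(u)-y|/\sigma .$$
By (2.2) and Lemma 4.1, $\|g(u)\|\le C\sigma^{-1}\mathsf N^{5/2}$. A kick thus changes $v$ by at most $C\mathsf N^{5/2}$. A rotation changes $(u,v)$ by at most $C\sigma\mathsf N$, and $\mathcal G(u)$ by at most $C\sigma\mathsf N^{3/2}$. The whole proposal therefore moves $u$ by at most $C\sigma\mathsf N_0^k$, where $\mathsf N_0$ is the initial value and $k$ is fixed.

Since $K\preceq\mathcal C$ and $Z_\sigma\ge c\sigma^m$, the Anderson and Fernique inequalities give $\mathbb P\{\mathsf N_0>r\}\le C\sigma^{-m}e^{-cr^2}$. Apply Theorem 4.3(iii) with $\delta=\sigma^{1/2}$. ∎

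### 4.2. The Exact Exponent

**Theorem 4.5.** *For Lebesgue-almost every $y\in(0,1)^m$ there is $M_0<\infty$ such that, for every $M\ge M_0$ and every family $K_\sigma$ satisfying Assumption 2.2,*
$$\lim_{\sigma\to0}\sigma^2\log t_\sigma(M)=\tfrac14\big(\max_ky_k-\min_ky_k\big)^2 .$$

*Proof.* Let $\nu$ be the law of $\mathcal G(u)$ under $\mu_0$. With $B_r$ the ball of radius $r$ about $y$,
$$Z_\sigma=\int_0^\infty\nu(B_{\sigma r})\,re^{-r^2/2}\,dr. \tag{4.2}$$

*Lower bound.* For Lebesgue-almost every $y$, we have $\sup_r\nu(B_r)/r^m<\infty$, so $Z_\sigma\le C\sigma^m$. Let $i$ and $j$ index the extreme readings. By Theorem 3.4 and Lemma 4.2, two values of $W_{ij}$ each have posterior mass at least some $1/M_0$, uniformly in $\sigma$. One of them has mass at most $1/2$. Start from $\mu_\sigma$ conditioned on that value. For $E<H(y)$, Theorem 4.3(i) shows that the distance from $\mu_\sigma$ at time $t$ is at least $\frac12-M_0(1+t)e^{-E/\sigma^2}$.

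*Tightness.* Take increasing compact sets $\mathcal K_n$ with $\mu_0(\mathcal K_n)\to1$. Let $\nu_n$ be the image under $\mathcal G$ of $\mu_0$ restricted to $\mathcal K_n^c$. Then $d\nu_n/d\nu\to0$ $\nu$-almost everywhere. By Besicovitch's differentiation theorem, for $\nu$-almost every $y$,
$$\nu_n(B_r)/\nu(B_r)\to(d\nu_n/d\nu)(y)\quad\text{as }r\to0 .$$
Such $y$ lie in the support of $\nu$, so $Z_\sigma\ge e^{-o(1)/\sigma^2}$. Radii $\sigma r$ bounded away from zero are thus negligible in (4.2), and $\mu_\sigma(\mathcal K_n^c)\to(d\nu_n/d\nu)(y)$. Hence, for $\nu$-almost every $y$ and every $\epsilon>0$, some compact set $\mathcal K$ has $\limsup_{\sigma\to0}\mu_\sigma(\mathcal K^c)<\epsilon$. By Lemma 4.2, this holds for Lebesgue-almost every $y$.

*Upper bound.* Fix $E>H(y)$ and $\epsilon=1/(8M^2)$. The compact set $\mathcal K\cap\mathcal M_y$ lies in one component of $\{\Phi<E\}$. It is therefore contained in a connected set $O\subset\{\Phi<E\}$ that is a finite union of open balls, on each of which $c(u)$ is bounded below. Since $\Phi$ is bounded away from zero on $\mathcal K\setminus O$, we have $\mu_\sigma(O^c)\le\epsilon$ for small $\sigma$.

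A Gaussian measure conditioned on a convex set satisfies the Poincaré inequality with constant one [21]. Chaining this through the overlaps of the balls gives
$$\int_O(f-\bar f)^2d\mu_0\le C\int_O|Df|^2_{\mathcal C}\,d\mu_0 ,$$
where $\bar f$ is the $\mu_0$-mean of $f$ on $O$. On $O$ the likelihood $e^{-\Phi/\sigma^2}$ lies between $e^{-E/\sigma^2}$ and $1$. Therefore
$$\int_O(f-\bar f)^2d\mu_\sigma\le Ck_\sigma e^{E/\sigma^2}\mathcal E(f),$$
and this extends to the domain of the closed form. For $0\le f\le M$ we obtain a weak Poincaré inequality in the sense of [22]:
$$\mathrm{Var}_{\mu_\sigma}(f)\le Ck_\sigma e^{E/\sigma^2}\mathcal E(f)+\epsilon M^2 .$$
Apply it to $f=\mathsf T_t\rho$, where $\rho\le M$ is the initial density. The spectral theorem gives $\mathcal E(f)\le M^2/t$. At $t=8CM^2k_\sigma e^{E/\sigma^2}$ the variance is at most $1/4$, so the total variation distance is at most $1/4$. ∎

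The upper bound used only continuity of $\mathcal G$ and the assumptions on the prior and the metric. It holds for $\nu$-almost every $y$ under any boundary conditions.

## 5. Two Groundwater Experiments

### 5.1. Crossed Boundary Conditions

The groundwater experiment of [3] takes $L=1$ and replaces (1.2) by
$$p|_{x_2=0}=x_1,\qquad p|_{x_2=1}=1-x_1,\qquad \partial_1p|_{x_1=0,1}=0. \tag{5.1}$$
Its prior vanishes on two sides of the square. To include it, in this subsection we let the support $\mathbb X$ of the prior be any closed subspace of the earlier space that contains $C_c^\infty(\mathcal D)$. The proof of Lemma 3.3 applies without change.

**Theorem 5.1.** *Under (5.1), $H(y)=0$ for every $y\in\mathbb Y_0$. For $\mu_0$-almost every $u^\dagger$, with $y=\mathcal G(u^\dagger)$, we have $t_\sigma(M)\le e^{o(1)/\sigma^2}$ for every $M$ and every family satisfying Assumption 2.2.*

*Proof.* Let $B$ be the cube of half-width $\epsilon$ about $y$, with $\epsilon$ so small that $B\subset\mathbb Y_0$. Points whose heads lie in $B$ are automatically distinct. Let $w^0$ be the configuration $((y_k,0))_k$. While every point sits on a horizontal side at its correct head, the permeability can be changed freely.

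*Step 1. While the other points stay on the horizontal sides, point $k$ can cross admissibly between $(y_k,0)$ and $(1-y_k,1)$.*

Put $l(x_2)=y_k+(1-2y_k)x_2$ and $e=(1-2y_k,1)$. Let
$$\Pi=\{|x_1-l(x_2)|<\delta\},\qquad A=I+\delta^{-3}1_\Pi\,e\otimes e .$$
The function $f=y_k+(x_1-l(x_2))(1-2x_2)$ has the Dirichlet values in (5.1), and $e\cdot\nabla f=-2(x_1-l(x_2))$. Its $A$-energy is therefore bounded as $\delta\to0$. By Dirichlet's principle, $\int_\Pi(e\cdot\nabla p_A)^2\le C\delta^3$. On some segment that crosses $\Pi$ in the direction $e$, we then have $\int(e\cdot\nabla p_A)^2dx_2\le C\delta^2$. On that segment $|p_A-y_k|\le C\delta$. For small $\delta$ it provides the crossing, after which we return to $A=I$.

*Step 2. Every element of $PB_m$ is represented by an admissible loop at $(I,w^0)$.*

Send $i$ up, $j$ up, $i$ down and $j$ down. Up to homotopy, the points move along the two straight chords. The loop is then the boundary of the square that parametrizes their pairs of positions. The chords cross once and transversally, so this square contains exactly one collision. Shrinking the loop towards the collision identifies it with $a_{ij}^{\pm1}$.

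*Step 3. For $u\in\mathcal M_y$, an admissible path joins $(e^u,z)$ to $(I,w^0)$.*

Write $x_1-\frac12=\sum_{n\ge1}c_n\cos n\pi x_1$, where $\sum|c_n|<\infty$. The head for $A_1=\mathrm{diag}(\delta^2,1)$ is
$$\frac12+\sum_{n\ge1}c_n\cos(n\pi x_1)\,\frac{\sinh(n\pi\delta(\frac12-x_2))}{\sinh(n\pi\delta/2)} .$$
As $\delta\to0$ it converges uniformly to $b=\frac12+(x_1-\frac12)(1-2x_2)$. Fix $\delta$ so that the error is below $\epsilon/2$.

Let $p_s$ be the head for $(1-s)e^uI+sA_1$. If $p_s(x)=y_k$, then $p_s-y_k$ takes both signs in every relative neighbourhood of $x$. On the horizontal sides this follows from (5.1). Elsewhere $p_s$ is, after reflection if needed, the real part of a non-constant quasiregular map, and so is open.

By compactness and the intermediate value theorem, for each $r>0$ there is $r'>0$ with the following property: if $p_s(x)=y_k$ and $|s-s'|\le r'$, then $p_{s'}(x')=y_k$ for some $x'$ within $r$ of $x$. Interpolating linearly between such points, with $r$ and $r'$ small, gives an admissible path from $s=0$ to $s=1$ that ends with the heads exactly $y$.

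Each point of the square is joined to a horizontal side within its level set of $b$. Slide each sensor to such a side, and then along it to the point of head $y_k$. Finally, bring the sensors on the top side down by Step 1.

*Conclusion.* Given $u_0,u_1\in\mathcal M_y$, join both to $(I,w^0)$ by Step 3. Insert a loop from Step 2 that makes the total loop of the sensors null-homotopic. By Lemma 3.3, $u_0$ and $u_1$ are joined in $\mathcal G^{-1}(B)$. As $\epsilon$ was arbitrary, $H(y)=0$.

It remains to check that $\mathcal G(u^\dagger)\in\mathbb Y_0$ almost surely. The readings lie in $(0,1)$ by the maximum principle. Pull back $A=I$ by a diffeomorphism that sends $z_i$ and $z_j$ to points of different head, and approximate as in Lemma 3.3. This shows that the analytic function $\mathcal G_i-\mathcal G_j$ is not identically zero, so it is almost surely non-zero. The upper bound in the proof of Theorem 4.5 now applies. ∎

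### 5.2. A Long Aquifer

We return to (1.2). The constant $M_0$ in Theorem 4.5 can be very large, because a twisted flow may have little prior mass. One might hope that, for data drawn from the model, a single component carries nearly all of the posterior. The next theorem shows that this fails in general.

Let $U$ be a stationary centred Matérn field on $\mathbb R^2$, with spectral density proportional to $(\kappa^2+|\omega|^2)^{-s}$, where $\kappa>0$ and $s>1$. Take $\alpha<\min(s-1,1)$ and fix $d>0$. Let $L=(n+1)\ell$, and place $n$ pairs of sensors at
$$z_k^\pm=(k\ell\pm d,\tfrac12),\qquad 1\le k\le n .$$
Let $\mu_0$ be the law of $U|_{\mathcal D}$. Let $\mathbf W\in\mathbb Z^n$ collect the winding numbers of the $n$ pairs.

**Theorem 5.2.** *Let $u^\dagger\sim\mu_0$ and $y=\mathcal G(u^\dagger)+\sigma\eta$. There is $\theta<1$, depending only on $d$ and the law of $U$, such that for every $n$,*
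$$\limsup_{\ell\to\infty}\ \sup_{\sigma}\ \mathbb E\Big[\max_{w\in\mathbb Z^n}\mu_\sigma\{\mathbf W=w\}\Big]\le\theta^n .$$

*Proof.* See Appendix B. ∎

**Remark 5.3.** Fix $n$ and a large $\ell$, and let $\sigma\to0$. Almost surely $y\to\mathcal G(u^\dagger)\in\mathbb Y_0$, so Theorem 4.3 applies to every pair. Start the Langevin or Hamiltonian dynamics from an exact posterior sample. There is $c=c(u^\dagger)>0$ such that, at any given time $t\le e^{c/\sigma^2}$, the process has its initial value of $\mathbf W$ with probability tending to one. The set of fields with that value has expected posterior mass at most $2\theta^n$.

## 6. Conclusion and Discussion

For the flow cell, the set of permeabilities that fit the data is a smooth manifold on which the linearized forward map always has full rank. Local geometry gives no sign of trouble. Yet the manifold has one component for each pure braid, and neither the Fisher metric nor the Christoffel terms change the exponential cost of moving between them. Under the crossed boundary conditions this cost disappears. Good behaviour of a sampler on one of these benchmarks therefore need not carry over to the other.

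The results have limits. The lower bounds concern local samplers with exact PDE solves, and they say nothing against tempering or proposals that make jumps of order one. Theorem 5.1 gives a subexponential mixing time, not a bounded one. Theorem 5.2 needs widely spaced pairs of sensors, and its analogue at a fixed spacing is open.

The proofs also suggest a remedy. Lemma 3.2 constructs permeabilities in every component explicitly. It would be useful to turn this construction into a Metropolis move between braids that is well-defined on function space.

# Appendix: Proofs

## Appendix A. Proof of Lemma 4.1

Put $a=e^u$, and let $G\ge0$ be the Green function of the mixed problem with pole at $z_k$. Then
$$D\mathcal G_k(u)h=-\int h\,a\nabla p\cdot\nabla G .$$
We use three identities:
$$\int_{\{s<G<t\}}a|\nabla G|^2=t-s,\qquad\int a|\nabla p|^2=\frac1R,\qquad\int G\,a|\nabla p|^2=\tfrac12p(z_k)(1-p(z_k)).$$
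The first follows by testing the equation for $G$ with its truncations. The third holds because $-\nabla\cdot(a\nabla\frac12p(1-p))=a|\nabla p|^2$.

The first identity and the embedding $H^1\subset L^6$ give $|\{G>t\}|\le Ce^{3\|u\|}t^{-3}$, so $\|G\|_{L^2}\le Ce^{\|u\|}$. Schauder's estimate on balls of radius $(1+\|u\|)^{-1/\alpha}$ gives $|\nabla p|\le C(1+\|u\|)^{1/\alpha}$. Hence
$$N:=\int G^2a|\nabla p|^2\le e^{C(1+\|u\|)} .$$
Also $R\ge Le^{-\|u\|}$, by Dirichlet's principle. With $\omega(t)=R+t+t^2/N$, the Cauchy–Schwarz inequality gives
$$\Big(\int a|\nabla p||\nabla G|\Big)^2\le\int\omega(G)\,a|\nabla p|^2\int_0^\infty\frac{dt}{\omega(t)}\le3\Big(2+\log_+\frac NR\Big)\le C(1+\|u\|).\qquad∎$$

## Appendix B. Proof of Theorem 5.2

For a discrete variable $W$, let $\Gamma(Z,W)=\mathbb E\max_w\mathbb P(W=w\mid Z)$. This is the best probability of guessing $W$ from $Z$, and we must bound $\Gamma(y,\mathbf W(u^\dagger))$. The functional $\Gamma$ cannot increase when $Z$ is replaced by a function of $Z$ and independent noise. It is unchanged by relabelling $W$, multiplicative over independent pairs, and continuous in the total variation distance between joint laws.

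We work with the unit-flux head $P=Rp$, for which $\nabla P=e^{-u}(\partial_2q,-\partial_1q)$. Replacing $p$ by $P$ does not change winding numbers.

**Step 1. Locality.** Let $S=\mathbb R\times[0,1]$ and $z^\pm=(\pm d,\frac12)$. Let $\mathcal X$ be the closure of the smooth functions in $C^\alpha_{\rm loc}(S)$. Call $u\in\mathcal X$ *tame* if its $C^\alpha$ norm on $[j-1,j+1]\times[0,1]$ stays bounded along some sequence of integers $j\to+\infty$, and along some sequence $j\to-\infty$. By stationarity and Fatou's lemma, $U$ is almost surely tame.

For tame $u$, a bounded solution of $\nabla\cdot(e^{-u}\nabla f)=0$ that vanishes on $\partial S$ is zero. Indeed, on each of the blocks above, the boundary Hölder estimate and Harnack's inequality give
$$\max_{x_1=j}|f|\le\theta_0\max_{x_1=j\pm1}|f|,$$
with a fixed $\theta_0<1$. The maximum principle lets us iterate this outwards.

Suppose that $u^\ell\to u$ in $\mathcal X$ with $u$ tame, and that intervals $I^\ell$ exhaust $\mathbb R$. Let $q^\ell$ be the stream function of $u^\ell$ on the flow cell $I^\ell\times(0,1)$. Let $\dot q^\ell$ be its derivative in a smooth direction $h$ of bounded support. Dropping the index,
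$$\nabla\cdot(e^{-u}\nabla\dot q)=\nabla\cdot(he^{-u}\nabla q),\qquad\int e^{-u}|\nabla\dot q|^2\le\int h^2e^{-u}|\nabla q|^2. \tag{B.1}$$
Since $0\le q^\ell\le1$, Schauder estimates bound $q^\ell$ in $C^{1,\alpha}_{\rm loc}$. By (B.1), the same holds for $\dot q^\ell$, which vanishes on $\partial S$. The maximum principle outside the support of $h$ then bounds $\dot q^\ell$ uniformly on its whole domain. By the uniqueness just proved, $q^\ell$ and $\dot q^\ell$ converge in $C^1_{\rm loc}$ to limits that depend only on $u$ and $h$.

On a finite cell, integration by parts gives $R=\int e^{-u}|\nabla q|^2$ and
$$P(t,\tfrac12)=\int_{x_1<t}e^{-u}|\nabla q|^2-\int_{x_1=t}(q-1_{\{x_2>1/2\}})\,e^{-u}\partial_1q\,dx_2 .$$
Differentiating in the direction $h$, we get $\dot R=-\int he^{-u}|\nabla q|^2$ and
$$\dot P(t,\tfrac12)=-\int_{x_1<t}he^{-u}|\nabla q|^2+\int_{x_1=t}e^{-u}\big[\dot q\,\partial_1q-(q-1_{\{x_2>1/2\}})(\partial_1\dot q-h\,\partial_1q)\big]dx_2. \tag{B.2}$$
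These expressions involve only a bounded part of the strip. So $(\dot P(z^-),\dot P(z^+),\dot R)$ converges to a limit $\mathcal L(u)h\in\mathbb R^3$.

The vector $(P,q)(z^+)-(P,q)(z^-)$ also converges, to a limit $\mathsf e(u)\in\mathbb R^2$. This limit is non-zero, since a non-constant limit of injective maps with locally bounded distortion is injective [19]. Because the approximating sequence was arbitrary, $\mathcal L(u)h$ and $\mathsf e(u)$ are continuous in tame $u$.

Both are also analytic along $u+th'$, for smooth $h'$ of bounded support. Indeed, the energy and Schauder bounds for $q_{u+th'}-q_u$ hold for complex $t$ near the real axis, uniformly in $I^\ell$, and Vitali's theorem applies.

**Step 2. A twist that the data cannot see.** Let $\varphi_t$ be an isotopy, compactly supported in the interior of $S$, that turns an elliptical neighbourhood of the segment $[z^-,z^+]$ once about its centre. Thus $\varphi_1$ is the identity near the segment. Lemma 3.2(i) gives smooth fields $u_t$ of bounded support with $q_{u_t}=\varphi_t^2$.

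As in Step 2 of Theorem 3.4, the vectors $\mathsf e(u_t)$ and $\varphi_t(z^+)-\varphi_t(z^-)$ never point in opposite directions. At $t=0$ and $t=1$, both point along the positive first axis. The argument of $\mathsf e(u_t)$ therefore changes by $2\pi$.

Let $P_1$ be the unit-flux head of $u_1$. It increases along the segment, and it equals $x_1$ plus a constant near each end of the strip. Choose an increasing diffeomorphism $\chi$ of $\mathbb R$ such that $P_*=\chi(P_1)$ equals $x_1$ at $z^\pm$ and for large $|x_1|$. Then
$$h_*=u_1-\log\chi'(P_1)$$
is smooth and has bounded support, with head $P_*$ and stream function $q_{u_1}$. Deforming the identity into $\chi$ does not change the argument of $\mathsf e$. On every long cell, the fields $0$ and $h_*$ thus have the same values of $P(z^-)$, $P(z^+)$ and $R$, while their winding numbers differ by $2$.

Let $\psi$ be smooth, with $\psi'$ compactly supported and $\psi(-\infty)=0$. As in Lemma 3.2(iii),
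$$\mathcal L(0)[-\psi'(x_1)]=\mathcal L(h_*)[-\psi'(P_*)]=(\psi(-d),\psi(d),\psi(\infty)).$$
We can therefore fix a finite-dimensional space $\mathcal V\subset C_c^\infty(\mathbb R^2)$ that contains an extension of $h_*$, and on which both $\mathcal L(0)$ and $\mathcal L(h_*)$ are onto. The space $\mathcal V$ lies in the Cameron–Martin space $H^s(\mathbb R^2)$ of $U$.

**Step 3. One pair.** Decompose $U=V+\xi$, with $\xi$ standard Gaussian on $\mathcal V$ and independent of $V$. Define
$$\Lambda_V(\xi)=\int_0^1\mathcal L(V+t\xi)\,\xi\,dt=(\lambda^-,\lambda^+,\varrho).$$
This is the limiting increment of $(P(z^-),P(z^+),R)$, and its derivative is $\mathcal L(V+\xi)|_{\mathcal V}$. Define $W_V(\xi)$ as in (3.1), from a continuous argument of $\xi\mapsto\mathsf e(V+\xi)$. Put
$$\theta=\mathbb E_V\,\Gamma(\Lambda_V(\xi),W_V(\xi)).$$

We claim that $\theta<1$. The map $\Lambda_0$ takes the same value at $0$ and $h_*$ and is a submersion at both points. Also $W_0$ takes different constant values near them. For tame $V$ close to $0$ in $\mathcal X$, the map $\Lambda_V$ is $C^1$-close to $\Lambda_0$ on bounded sets, and $W_V$ still separates the two neighbourhoods. The images of the law of $\xi$ on these neighbourhoods then have densities bounded below on a common ball. So $\Gamma<1$ for such $V$. Since $V$ is a centred Gaussian, every neighbourhood of $0$ has positive probability. This proves the claim.

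We also need non-degeneracy. Let $J(u)$ be the first coordinate of $\mathsf e(u)$, multiplied by a $3\times3$ minor of $\mathcal L(u)|_{\mathcal V}$ that does not vanish at $u=0$. Then $J(0)\ne0$. There is a countable subset of $C_c^\infty(\mathbb R^2)$ whose restrictions are dense in $\mathcal X$. For each tame $u$, continuity gives $J(u+h)\ne0$ for some $h$ in this subset. By (2.1), applied to the law of $U$, we get $J(U)\neq0$ almost surely. Hence, for almost every $V$ and almost every $\xi$, the map $\Lambda_V$ is a submersion at $\xi$ and $W_V$ is constant near $\xi$.

**Step 4. Many pairs.** Project $U$ orthogonally, in the Cameron–Martin sense, onto the sum of the $n$ translates of $\mathcal V$:
$$U=U^\perp+\sum_{k=1}^n\xi_k(\cdot-(k\ell,0)),\qquad\xi_k\in\mathcal V .$$
The vector $\boldsymbol\xi=(\xi_k)$ is Gaussian and independent of $U^\perp$. By the Riemann–Lebesgue lemma, the translates become orthogonal as $\ell\to\infty$, and the covariance of $U$ tends to zero at infinity. So the law of $\boldsymbol\xi$ converges in total variation to the standard Gaussian law on $\mathcal V^n$.

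The $n$ shifted fields $U^\perp(\cdot+(k\ell,0))$ are tight in $\mathcal X$, and their covariances converge. They therefore converge jointly in law to independent copies $V_1,\dots,V_n$ of $V$. Along any sequence $\ell\to\infty$, Skorokhod's theorem lets us take this convergence to be almost sure.

Condition on $U^\perp$. Let $Z^\ell(\boldsymbol\xi)\in\mathbb R^{2n+1}$ be the vector $((P(z_k^\pm))_k,R)$ minus its value at $\boldsymbol\xi=0$. The data $y$ are a function of $U^\perp$, $Z^\ell$ and independent noise. It thus suffices to bound the expectation of the conditional value of $\Gamma(Z^\ell,\mathbf W)$, which does not depend on $\sigma$.

Consider a perturbation at pair $j$. By Step 1, $\dot q$ is uniformly bounded. Viewed from a pair $k\ne j$, its subsequential limits are bounded solutions of the homogeneous equation that vanish on $\partial S$, and so are zero. By (B.2), $\dot P(z_k^\pm)-1_{\{j<k\}}\dot R\to0$. Write $\Lambda_{V_k}(\xi_k)=(\lambda_k^-,\lambda_k^+,\varrho_k)$. Then $Z^\ell$ converges in $C^1_{\rm loc}(\mathcal V^n)$ to
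$$Z=\Big(\big(\lambda_k^\pm+\textstyle\sum_{j<k}\varrho_j\big)_k,\ \sum_j\varrho_j\Big).$$
This is a surjective linear image of $(\Lambda_{V_k}(\xi_k))_k$, so it is a submersion almost everywhere. By Steps 1 and 3, after a relabelling that depends only on $U^\perp$, we also have $\mathbf W\to(W_{V_k}(\xi_k))_k$ almost everywhere.

It follows that the law of $(Z^\ell,\mathbf W)$ converges in total variation. To see this, approximate the density of $\boldsymbol\xi$ in $L^1$ by a finite sum of continuous functions supported in small balls. Choose the balls so that, on each of them, the winding numbers are eventually constant and $Z$ can be completed by linear coordinates to a diffeomorphism. The change of variables formula and $C^1$ convergence then give the claim on each ball.

The conditional value of $\Gamma(Z^\ell,\mathbf W)$ therefore converges to
$$\Gamma\big(Z,(W_{V_k}(\xi_k))_k\big)\le\prod_{k=1}^n\Gamma\big(\Lambda_{V_k}(\xi_k),W_{V_k}(\xi_k)\big).$$
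The right-hand side has expectation $\theta^n$. Dominated convergence completes the proof. ∎
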